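# The Randomized Competitive Ratio of Online Facility Location in Evolving Metrics Is (1 + o(1)) ln m

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Online Dynamic Facility Location, the distances between $n$ clients and $m$ facilities are revealed round by round. An algorithm pays for open facilities, for connections, and for every reassignment of a client. Fotakis, Kavouras and Zakynthinou gave an $O(\log m+\log n)$ upper bound and an $\Omega(\log m)$ lower bound on the randomized competitive ratio against an oblivious adversary, and asked for the gap to be closed. We close it, including the leading constant. For metric distances, we give a randomized algorithm with ratio $\ln m+3\ln\ln m+O(1)$ for any number of clients, while a classical lower bound rules out any ratio below $\ln m$. In each round, the algorithm solves one convex program and rounds the solution in polynomial time. We also show that the dependence on $n$ can be removed without the triangle inequality if running time is unrestricted: for arbitrary nonnegative connection costs, we obtain the ratio $5\ln m+O(\log\log m)$. Both results allow opening costs that depend on the facility and on the round.

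**Keywords:** dynamic facility location; competitive analysis; online rounding; exponential clocks

## 1. Introduction

In Facility Location, we open a set of facilities and connect every client to one of them, so as to minimize the sum of the opening and connection costs. Meyerson [1] initiated the study of the online version in which clients arrive over time and the metric stays fixed.

In social and infrastructure networks, it is often the distances that change. Solving each snapshot separately may then reassign most clients after a minor perturbation. For this reason, Eisenstat, Mathieu and Schabanel [2] defined Dynamic Facility Location, which has one metric per round and charges for every reassignment. Fotakis, Kavouras and Zakynthinou [3] introduced its online version, ODFL, in which future metrics are unknown. Their main theorem is a randomized $O(\log m+\log n)$-competitive algorithm for $m$ facilities and $n$ clients, and their lower bound is $\Omega(\log m)$. They left the randomized competitive ratio open. We determine it up to a lower-order term.

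**Model.** There is a set $F$ of $m\ge3$ facilities, a set $C$ of $n\ge1$ clients, and a switching cost $g>0$. Round $t\in\{1,\dots,T\}$ reveals finite connection costs $d_t(i,j)\ge0$ and opening costs $f_i^t\ge0$. The algorithm then chooses a set $A_t\subseteq F$ and an assignment $\phi_t:C\to A_t$, without knowing $T$ or the later rounds. Its cost is

$$\sum_{t=1}^T\sum_{i\in A_t}f_i^t+\sum_{t=1}^T\sum_{j\in C}d_t(\phi_t(j),j)+g\sum_{t=1}^T\sum_{j\in C}\mathbb 1\{\phi_t(j)\ne\phi_{t-1}(j)\}.$$

The three terms are the *facility*, *connection* and *switching* costs. As in [3], every client pays for a switch in round 1. An instance is *metric* if each $d_t$ comes from a metric on $F\cup C$, with zero distances allowed. ODFL is the metric case in which all $f_i^t$ equal a common value $f$.

We scale all costs so that $g=1$. A *stay* of a client is a maximal interval of rounds in which its facility does not change. The switching cost is thus the number of stays, and the optimal offline cost satisfies $\mathrm{OPT}\ge n$.

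The adversary is oblivious throughout. An algorithm is $c$-competitive if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}+a$ on every input sequence, where $a$ does not depend on the sequence. Our upper bounds hold with $a=0$.

**Related work.** When clients arrive in a fixed metric, the competitive ratio is $\Theta(\log n/\log\log n)$ [4]. For offline Dynamic Facility Location, Eisenstat et al. [2] gave an $O(\log nT)$-approximation. An, Norouzi-Fard and Svensson [5] gave a 14-approximation based on exponential clocks. Their algorithm first preprocesses the fractional solution over the whole time horizon, so it does not run online as stated.

The algorithm of [3] builds on the regularization method of Buchbinder, Chen and Naor [6], who also used exponential clocks for online rounding. We know of no later improvement for ODFL. Recent work on competitive clustering charges for changing or moving the centers [7,8] and does not bound the number of reassignments.

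With one client, ODFL is a metrical task system on a uniform metric with $m$ points. For that problem, Borodin, Linial and Saks [9] proved a lower bound of $H_m=\sum_{k=1}^m 1/k$, and Abernethy, Bartlett, Buchbinder and Stanton [10] achieved $\ln m+O(\log\log m)$. We obtain a bound of the latter form for any number of clients.

## 2. Results

We first record the lower bound against which our algorithms are measured. It is the bound of [9], translated to ODFL.

**Theorem 1** (after [9]). *For every $c<H_m$, there is an opening cost $f>0$ for which no randomized algorithm for ODFL is $c$-competitive, even with one client.*

Since $H_m>\ln m$, our main result is optimal up to an additive $O(\log\log m)$.

**Theorem 2.** *For metric instances, and in particular for ODFL, there is a randomized algorithm with competitive ratio $\ln m+3\ln\ln m+O(1)$, where the constant is absolute. In each round, it solves one convex program with $O(mn)$ variables and constraints and performs a polynomial-time rounding step.*

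As in [3,6], we assume that the convex program is solved exactly. The proof of Theorem 2 uses the triangle inequality, whereas the analysis in [3] does not. Our second result shows that the term $\log n$ is unnecessary in that generality too.

**Theorem 3.** *For arbitrary nonnegative connection and opening costs, there is a randomized algorithm with competitive ratio $5\ln m+O(\log\log m)$. This algorithm does not run in polynomial time.*

Both algorithms have three components.

1. **Algorithm 1** maintains a fractional solution. It is the algorithm of [3,6], with equality constraints and a uniform starting point.
2. A **fallback algorithm** is simulated in the background and maintains an integral assignment $\psi_t$. Its facility cost must be small, but its other costs may be much larger.
3. **Algorithm 2** rounds the fractional solution with exponential clocks that expire at a deadline $\lambda$. A client for which no clock rings in time follows the fallback.

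> **Algorithm 1** The regularization algorithm
>
> **Parameters:** $\epsilon\in(0,1]$, $\delta=\epsilon/m$, $\eta=\ln(1+1/\delta)$.
>
> **Initialization:** $x_{ij}^0=1/m$ for all $i,j$.
>
> **Round $t$:** Let $(x^t,y^t)$ minimize
> $$\sum_i f_i^ty_i+\sum_{i,j}d_t(i,j)x_{ij}+\frac1\eta\sum_{i,j}\Big[(x_{ij}+\delta)\ln\frac{x_{ij}+\delta}{x_{ij}^{t-1}+\delta}-x_{ij}\Big]$$
> subject to $\sum_i x_{ij}=1$ for all $j$ and $0\le x_{ij}\le y_i$ for all $i,j$.

> **Algorithm 2** The rounding algorithm
>
> **Parameter:** $\lambda\ge1$.
>
> **Initialization:** Draw independent exponential variables $Z_i$, $i\in F$, of rate 1, independently of the fallback.
>
> **Round $t$:** For each client $j$, if $\min_i Z_i/x_{ij}^t\le\lambda$, connect $j$ to the minimizer, where $Z_i/0=\infty$. Otherwise, connect $j$ to $\psi_t(j)$. Open the facilities that receive a client.

Backing up a randomized rounding with a safe assignment is a familiar idea in facility location [11]. Three further ingredients give our bounds. First, we charge the switches of the clocks to the *multiplicative* growth of the fractional solution. This avoids the factor 2 lost by the usual bound in terms of total variation. Second, we show that a variant of the rounding of [5] needs no offline preprocessing, which gives the fallback for metric instances. Third, for general costs we construct a recursive fallback that loses a constant factor in the facility cost and a factor polynomial in $m$ in the other costs.

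**Organization.** Section 3 proves Theorem 1. Sections 4 and 5 analyze Algorithms 1 and 2 for arbitrary costs. Sections 6 and 7 construct the two fallbacks and prove Theorems 2 and 3, respectively.

## 3. Lower Bound

We repeat the argument of [9] to check that it survives a positive opening cost.

**Proof of Theorem 1.** Place the client at the center of a star whose $m$ leaves are the facilities. In each round, draw a leaf uniformly and independently. Its edge has length $1+f$, and all other edges have length $f$. Every solution pays a base cost of $2f$ per round. With probability $1/m$, the drawn leaf is the one that an online algorithm used in the previous round. The algorithm then pays 1 more, whether it stays or switches. Hence every deterministic online algorithm has expected cost at least $(2f+1/m)T$.

Divide the rounds into phases, each ending as soon as all leaves have been drawn in it. The *target* of a complete phase is its last leaf. The target of a final incomplete phase is any leaf not drawn in it. An offline solution uses the target of the current phase, and in the last round of a complete phase it adopts the next target, if there is one. In that round, it pays either for a switch or for the longer edge, but not for both. Beyond the base cost and the initial switch, it therefore pays 1 per complete phase.

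Phase lengths are independent with mean $mH_m$. By the renewal theorem, $\mathbb E[\mathrm{OPT}]\le(2f+1/(mH_m))T+o(T)$. By Yao's principle [12], every randomized algorithm has ratio at least $(2f+1/m)/(2f+1/(mH_m))$, which tends to $H_m$ as $f\to0$. $\square$

## 4. The Regularization Algorithm

Write $x_j^t=(x_{ij}^t)_{i\in F}$, and define

$$r_{ij}^t=\ln\frac{x_{ij}^t+\delta}{x_{ij}^{t-1}+\delta},\qquad \rho_j^t=\max_i r_{ij}^t,\qquad \mathrm{SC}=\sum_t\Big(\sum_i f_i^ty_i^t+\sum_{i,j}d_t(i,j)x_{ij}^t\Big).$$

We call SC the fractional service cost. The analysis follows the primal–dual argument of [3,6]. The difference is that we extract a bound on $\rho_j^t$, which is stronger than a bound on the fractional switching cost.

**Theorem 4.** *Algorithm 1 satisfies $\mathrm{SC}\le\mathrm{OPT}$ and $\sum_{t,j}\rho_j^t\le\eta\,\mathrm{OPT}$. Moreover, $\|x_j^t-x_j^{t-1}\|_1\le4\rho_j^t$ for all $t$ and $j$.*

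The program of round $t$ has a minimizer, since we may restrict it to $y\le1$. Its objective is convex and differentiable, and its constraints are affine. The KKT conditions therefore give multipliers $a_j^t\in\mathbb R$ and $e_{ij}^t\ge0$ such that

$$\sum_j e_{ij}^t=f_i^t,\qquad e_{ij}^t(y_i^t-x_{ij}^t)=0,\tag{1}$$

$$a_j^t\le d_t(i,j)+e_{ij}^t+r_{ij}^t/\eta,\quad\text{with equality if }x_{ij}^t>0.\tag{2}$$

Let $D=\sum_{t,j}a_j^t$. We also use the following instance of the inequality $h-k\le h\ln(h/k)$:

$$x_{ij}^t-x_{ij}^{t-1}\le(x_{ij}^t+\delta)\,r_{ij}^t.\tag{3}$$

**Lemma 1.** $D\le\mathrm{OPT}$.

**Proof.** Consider a stay $I$ of client $j$ at facility $i$ in an optimal solution. The sum $\sum_{t\in I}r_{ij}^t$ telescopes and is at most $\ln((1+\delta)/\delta)=\eta$. By (2),

$$\sum_{t\in I}a_j^t\le1+\sum_{t\in I}\big(d_t(i,j)+e_{ij}^t\big).$$

Sum this over all stays. The ones add up to the switching cost, and the distances add up to the connection cost. By (1), the terms $e_{ij}^t$ of the clients assigned to $i$ in round $t$ add up to at most $f_i^t$. $\square$

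**Lemma 2.** $0\le\rho_j^t\le\eta\,a_j^t$ *for all $t$ and $j$.*

**Proof.** Both $x_j^t$ and $x_j^{t-1}$ are probability vectors. Hence some $i$ in the support of $x_j^t$ has $r_{ij}^t\ge0$, while $r_{ij}^t\le0$ outside the support. The maximum is thus nonnegative and attained on the support. There, (2) gives $r_{ij}^t=\eta(a_j^t-d_t(i,j)-e_{ij}^t)\le\eta a_j^t$. $\square$

**Lemma 3.** $\mathrm{SC}\le D$.

**Proof.** By (1) and (2),

$$\mathrm{SC}=\sum_{t,i,j}x_{ij}^t\big(e_{ij}^t+d_t(i,j)\big)=D-\frac1\eta\sum_{t,i,j}x_{ij}^tr_{ij}^t.$$

Fix $j$. Summing (3) over $i$ gives $\sum_i x_{ij}^tr_{ij}^t\ge-\delta\sum_i r_{ij}^t$. By telescoping and the concavity of the logarithm,

$$\sum_{t,i}x_{ij}^tr_{ij}^t\ge-\delta\sum_i\ln\frac{x_{ij}^T+\delta}{1/m+\delta}\ge0.\qquad\square$$

**Proof of Theorem 4.** The first two claims follow from Lemmas 1–3. By (3) and $\rho_j^t\ge0$,

$$\|x_j^t-x_j^{t-1}\|_1=2\sum_i(x_{ij}^t-x_{ij}^{t-1})^+\le2(1+\epsilon)\rho_j^t\le4\rho_j^t.\qquad\square$$

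## 5. The Rounding Algorithm

**Definition 1.** An online algorithm is an *$(\alpha,\kappa)$-fallback* if its expected facility cost is at most $\alpha\,\mathrm{OPT}$ and its expected connection and switching costs add up to at most $\kappa\,\mathrm{OPT}$.

**Theorem 5.** *With an $(\alpha,\kappa)$-fallback, the expected cost of Algorithm 2 is at most*

$$\Big[(1+2\epsilon+4\lambda e^{-\lambda})\,\eta+\lambda+\alpha+\kappa e^{-\lambda}+1\Big]\mathrm{OPT}.$$

For a nonzero vector $u\ge0$, let $\tau(u)=\min_i Z_i/u_i$, and let $\pi(u)$ be the minimizer, which is almost surely unique. We use the standard facts

$$\Pr[\tau(u)>\lambda]=e^{-\lambda\|u\|_1},\qquad\Pr[\pi(u)=i]=u_i/\|u\|_1.$$

Scaling $u$ does not change $\pi(u)$. The next lemma is a known property of this sampling rule (see [13]), and we include its short proof.

**Lemma 4.** *For nonzero $u,v\ge0$, we have $\Pr[\pi(u)\ne\pi(v)]\le\|u-v\|_1/\sum_i\max(u_i,v_i)$.*

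**Proof.** Let $M=\sum_i\max(u_i,v_i)$. Suppose that $Z_i/\min(u_i,v_i)<Z_k/\max(u_k,v_k)$ for all $k\ne i$. Then $\pi(u)=\pi(v)=i$. This event has probability at least $\min(u_i,v_i)/M$, and the events for different $i$ are disjoint. Finally, $M-\sum_i\min(u_i,v_i)=\|u-v\|_1$. $\square$

Applied directly to $x_j^{t-1}$ and $x_j^t$, Lemma 4 loses a factor 2. We avoid this loss by rescaling one of the vectors first.

**Lemma 5.** $\Pr[\pi(x_j^{t-1})\ne\pi(x_j^t)]\le(1+2\epsilon)\rho_j^t$.

**Proof.** Put $\rho=\rho_j^t$, $u=x_j^{t-1}$ and $v=e^{-\rho}x_j^t$, so that $\pi(v)=\pi(x_j^t)$. The definition of $\rho$ gives $v_i+e^{-\rho}\delta\le u_i+\delta$. Hence $(v_i-u_i)^+\le\delta(1-e^{-\rho})$, and

$$\|u-v\|_1=\sum_i(u_i-v_i)+2\sum_i(v_i-u_i)^+\le(1+2\epsilon)(1-e^{-\rho})\le(1+2\epsilon)\rho.$$

The denominator in Lemma 4 is at least $\|u\|_1=1$. $\square$

Call client $j$ *late* in round $t$ if $\tau(x_j^t)>\lambda$. This event has probability $e^{-\lambda}$ and is independent of the fallback. We now bound the three costs.

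**Facility cost.** If facility $i$ receives a client $j$ that is not late, then $Z_i\le\lambda x_{ij}^t\le\lambda y_i^t$. The event $Z_i\le\lambda y_i^t$ has probability at most $\lambda y_i^t$. Here it is essential that all clients share the clock $Z_i$. Every other facility that we open is also open in the fallback. The expected facility cost is thus at most $\lambda\sum_{t,i}f_i^ty_i^t+\alpha\,\mathrm{OPT}$.

**Connection cost.** Since $\Pr[\pi(x_j^t)=i]=x_{ij}^t$, clients that are not late pay at most $\sum_{t,i,j}d_t(i,j)x_{ij}^t$ in expectation. Late clients pay $e^{-\lambda}$ times the expected connection cost of the fallback.

**Switching cost.** Round 1 costs $n\le\mathrm{OPT}$. If client $j$ switches in a round $t\ge2$, then one of the following events occurs:

1. $\pi(x_j^{t-1})\ne\pi(x_j^t)$;
2. $j$ is late in exactly one of the rounds $t-1$ and $t$;
3. $j$ is late in round $t$, and $\psi_t(j)\ne\psi_{t-1}(j)$.

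Lemma 5 bounds the probability of the first event. For the second, put $z=\|x_j^t-x_j^{t-1}\|_1$. The client is late in both rounds exactly when $Z_i>\lambda\max(x_{ij}^{t-1},x_{ij}^t)$ for all $i$, which has probability $e^{-\lambda(1+z/2)}$. The second event therefore has probability

$$2e^{-\lambda}(1-e^{-\lambda z/2})\le\lambda e^{-\lambda}z\le4\lambda e^{-\lambda}\rho_j^t.$$

The probabilities of the third event add up to at most $e^{-\lambda}$ times the expected switching cost of the fallback.

**Proof of Theorem 5.** Since $\lambda\ge1$, the bounds above add up to at most

$$\lambda\,\mathrm{SC}+(\alpha+\kappa e^{-\lambda}+1)\,\mathrm{OPT}+(1+2\epsilon+4\lambda e^{-\lambda})\sum_{t,j}\rho_j^t.$$

The claim follows from Theorem 4. $\square$

## 6. The Fallback Algorithm for Metric Instances

**Theorem 6.** *For metric instances, there is a $(3/2,\,22+84\eta)$-fallback that computes $\psi_t$ from $x^t$ in polynomial time.*

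We use the pointer rule of An, Norouzi-Fard and Svensson [5]. They charge a constant number of switches whenever the fractional assignment of a client changes, and they make such changes rare by preprocessing. We work on a fixed vertex set and charge each inserted or deleted edge separately.

> **Algorithm 3** The metric fallback
>
> **Initialization:** Give each facility $i$ the *slots* $(i,1),\dots,(i,3m)$. Independently draw a uniform $\theta\in[0,1)$, a uniform order of the slots, and a uniform order of the clients.
>
> **Round $t$:** Let $G_t$ be the bipartite graph that joins each client $j$ to the slots $(i,k)$ with $k\le n_{ij}^t:=\lfloor3mx_{ij}^t+\theta\rfloor$. Every non-isolated vertex points to its earliest neighbor. From each client $j$, follow the pointers until reaching a client and a slot that point to each other. Let $\psi_t(j)$ be the facility of this slot.

Since $|n_{ij}^t-3mx_{ij}^t|<1$, every client has degree between $2m$ and $4m$. Along a walk $j_0,v_0,j_1,v_1,\dots$, each client is no later than the previous client, and each slot is no later than the previous slot. The walk is therefore a simple path until it turns back along its last edge, whose ends point to each other. We call this simple path the *path of $j_0$*.

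The following count adapts the argument of [5] to unequal degrees.

**Lemma 6.** *Fix $\theta$ and $t$. For every edge of $G_t$, the expected number of clients whose path contains it is at most $7/m$.*

**Proof.** Let $N(\cdot)$ denote neighborhoods in $G_t$. For a simple path $Q=(j_0,v_0,\dots,j_k,v_k)$, put

$$U_l=N(j_0)\cup\dots\cup N(j_l),\qquad V_l=N(v_0)\cup\dots\cup N(v_l),\qquad U_{-1}=V_{-1}=\emptyset.$$

Suppose that $Q$ is a prefix of the path of $j_0$. Its slots get strictly earlier, and so do its clients. Hence:

- for $l\le k$, the slot $v_l$ is the earliest element of $U_l$, and $v_l\notin U_{l-1}$;
- for $l<k$, the client $j_{l+1}$ is the earliest element of $V_l$, and $j_{l+1}\notin V_{l-1}$.

Call $Q$ *admissible* if it satisfies the non-membership conditions, which do not depend on the orders. For admissible $Q$, the event that $v_l$ is earliest in $U_l$ is independent of the relative order of $U_l\setminus\{v_l\}\supseteq U_{l-1}$. The same holds for clients. Thus

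$$\Pr[Q\text{ is a prefix}]\le\prod_{l=0}^k\frac1{|U_l|}\prod_{l=0}^{k-1}\frac1{|N(v_l)|}.\tag{4}$$

Fix an edge $\{j,v\}$, and sum (4) over admissible paths with $(j_k,v_k)=(j,v)$. The term $k=0$ is at most $1/(2m)$. For $k\ge1$, the right side of (4) is at most

$$\frac1{(2m)^2\,|N(v_{k-1})|}\prod_{l=0}^{k-2}\frac1{|N(v_l)|\cdot|N(j_{l+1})\cup N(j_{l+2})|}.$$

Sum over $j_0,v_0,j_1,v_1,\dots$ in this order. The sum over $j_l\in N(v_l)$ cancels the factor $1/|N(v_l)|$. For $l\le k-2$, admissibility gives $v_l\in N(j_{l+1})\setminus N(j_{l+2})$, so the sum over $v_l$ contributes at most

$$\frac{|N(j_{l+1})\setminus N(j_{l+2})|}{|N(j_{l+1})\cup N(j_{l+2})|}\le\frac{4m}{4m+2m}=\frac23.$$

There are at most $4m$ choices of $v_{k-1}\in N(j)$, so the total for this $k$ is at most $(2/3)^{k-1}/m$. Summing over $k$, at most $7/(2m)$ paths traverse the edge from $j$ to $v$ in expectation.

A prefix that ends by going from $v$ to $j$ consists of a path $Q$ with $v_k=v$, followed by $j$. By the same reasoning, its probability is at most (4) times $1/|N(v)|$. The sum over $j_k\in N(v)$ cancels this factor, so this direction also contributes at most $7/(2m)$. $\square$

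We bound the three costs using $\mathbb E\lfloor z+\theta\rfloor=z$.

**Facility cost.** Condition on $\theta$ and on the order of the clients. A non-isolated slot then points to a fixed client, which points back with probability at most $1/(2m)$. Facility $i$ has at most $\lfloor3my_i^t+\theta\rfloor$ non-isolated slots. It is therefore used in round $t$ with probability at most $\frac32y_i^t$.

**Connection cost.** Give each edge between $j$ and a slot of $i$ the length $d_t(i,j)$. By the triangle inequality, every client pays at most the length of its path. By Lemma 6, the expected cost in round $t$ is at most

$$\frac7m\sum_{i,j}d_t(i,j)\,\mathbb E[n_{ij}^t]=21\sum_{i,j}d_t(i,j)x_{ij}^t.$$

**Switching cost.** Let $t\ge2$. Suppose that the paths of $j$ in $G_{t-1}$ and in $G_t$ both use only edges common to the two graphs. At every step, both walks then move to the earliest neighbor along a common edge, so they coincide. Hence $j$ switches only if one of its two paths contains an edge missing from the other graph. There are $\sum_{i,j}|n_{ij}^t-n_{ij}^{t-1}|$ such edges. Since the floor function is monotone, $\mathbb E|n_{ij}^t-n_{ij}^{t-1}|=3m|x_{ij}^t-x_{ij}^{t-1}|$. By Lemma 6 and Theorem 4, the expected number of switches in round $t$ is at most

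$$21\sum_j\|x_j^t-x_j^{t-1}\|_1\le84\sum_j\rho_j^t.$$

**Proof of Theorem 6.** By Theorem 4, the expected facility cost is at most $\frac32\mathrm{OPT}$. The other two costs add up to at most $21\,\mathrm{OPT}+n+84\eta\,\mathrm{OPT}$ in expectation, and $n\le\mathrm{OPT}$. The graph $G_t$ has polynomial size. $\square$

**Proof of Theorem 2.** Apply Theorem 5 with this fallback, $\epsilon=1/\ln m$ and $\lambda=1+2\ln\ln m$. Then $\eta\le\ln m+\ln\ln m+1$ and $e^{-\lambda}\le1/\ln^2m$. The terms $\epsilon\eta$, $\lambda e^{-\lambda}\eta$ and $\kappa e^{-\lambda}$ are all $O(1)$. The ratio is therefore at most $\eta+\lambda+O(1)\le\ln m+3\ln\ln m+O(1)$. $\square$

## 7. The Fallback Algorithm for General Costs

By Theorem 5, a fallback adds only about $\alpha+\ln\kappa$ to the ratio. It is thus enough to achieve a constant $\alpha$ and a $\kappa$ polynomial in $m$.

**Theorem 7.** *For arbitrary nonnegative costs, and with no restriction on running time, there is a $(24,\kappa)$-fallback with $\kappa=O(m^4\log m)$.*

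The idea is as follows. Suppose that the optimum keeps a set $S$ open during an interval. If it also keeps some other facility open throughout, we can learn this facility by multiplicative weights and recurse. If it does not, then it pays for every client that $S$ cannot serve for free. The recursion has depth $m$, and we arrange that each level loses only a factor $1+O(1/m)$.

We use the constants

$$\mu=4(m+1)\ln m+5,\qquad\beta_k=3(1+1/m)^{2k},\qquad\gamma_0=0,\quad\gamma_k=(1+1/m)\gamma_{k-1}+\mu+2,$$

$$K=(m+1)\gamma_m,\qquad P=(2m+1)K.$$

Note that $\beta_m\le3e^2<23$, $\gamma_m\le em(\mu+2)$ and $P=O(m^4\log m)$.

**Assigning clients to sets.** We first pass to a problem in which a client may hold several facilities at once. Define the nonnegative integers

$$\hat d_t(i,j)=\Big\lfloor\sum_{s\le t}d_s(i,j)\Big\rfloor-\Big\lfloor\sum_{s<t}d_s(i,j)\Big\rfloor.$$

Over any interval of rounds, the sums of $d_t(i,j)$ and of $\hat d_t(i,j)$ differ by less than 1.

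Each client keeps a list of all facilities, in the spirit of the least-recently-used rule for paging. The list $L_j^0$ is arbitrary. The list $L_j^t$ is obtained by sorting $L_j^{t-1}$ by nondecreasing $\hat d_t(\cdot,j)$, keeping the order of ties. Let $h_t(i,j)=1$ if $\hat d_t(i',j)>0$ for some $i'$ that equals or precedes $i$ in $L_j^{t-1}$, and let $h_t(i,j)=0$ otherwise. Put $\tilde d_t=\hat d_t+h_t$. All these quantities are known in round $t$.

A *configuration* $X$ gives each client a set $X_j\subseteq F$. With $\min\emptyset=\infty$, let

$$c_t(X)=P\sum_{i\in\bigcup_jX_j}f_i^t+\sum_j\min_{i\in X_j}\tilde d_t(i,j).$$

In round $t$, a sequence of configurations incurs the *set cost* $c_t(X^t)+|\{j:X_j^t\ne X_j^{t-1}\}|$. We call the second term the *movement*. It satisfies the triangle inequality.

**Lemma 7.** *Let $X_j^0=\emptyset$ for all $j$, and let $X^1,\dots,X^T$ have nonempty sets and total set cost $\Gamma$. Let $\psi_t(j)$ be the first element of $X_j^t$ in $L_j^t$. Then $\psi$ has facility cost at most $\Gamma/P$, and its connection and switching costs add up to at most $2\Gamma$.*

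**Proof.** The first claim is immediate. For the second, we show that

$$\hat d_t(\psi_t(j),j)+\mathbb 1\{\psi_t(j)\ne\psi_{t-1}(j)\}\le\min_{i\in X_j^t}\tilde d_t(i,j)+\mathbb 1\{X_j^t\ne X_j^{t-1}\}.$$

Since $L_j^t$ is sorted, $\psi_t(j)$ minimizes $\hat d_t(\cdot,j)$ over $X_j^t$. The only case to check is therefore a switch with $X_j^t=X_j^{t-1}$. In this case $\hat d_t(\psi_{t-1}(j),j)>0$, since otherwise $\psi_{t-1}(j)$ would remain first. Hence $h_t(i,j)=1$ for all $i\in X_j^t$, and the inequality holds.

Sum the inequality over $t$ and $j$. Replacing $\hat d$ by $d$ adds at most 1 per stay, so it at most doubles the left side. $\square$

For the analysis only, fix an optimal solution $(A_t^*,\phi_t^*)$ and put

$$w_t=P\sum_{i\in A_t^*}f_i^t+K\sum_j\Big(\tilde d_t(\phi_t^*(j),j)+\mathbb 1\{\phi_t^*(j)\ne\phi_{t-1}^*(j)\}\Big),\qquad w(I)=\sum_{t\in I}w_t.$$

**Lemma 8.** $w([1,T])\le P\cdot\mathrm{OPT}$.

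**Proof.** Consider a stay $I$ of client $j$ at facility $i$ in the optimal solution. Let $q=\sum_{t\in I}\hat d_t(i,j)\le1+\sum_{t\in I}d_t(i,j)$. At most $q$ rounds of $I$ have $\hat d_t(i,j)>0$, and they split the other rounds into at most $q+1$ runs. Within a run, $i$ never moves backward in the list of $j$, and it moves strictly forward whenever $h_t(i,j)=1$. Thus $\sum_{t\in I}h_t(i,j)\le q+(q+1)(m-1)$, and

$$1+\sum_{t\in I}\tilde d_t(i,j)\le(m+1)q+m\le(2m+1)\Big(1+\sum_{t\in I}d_t(i,j)\Big).$$

Sum over all stays and use $P=(2m+1)K$. $\square$

**Learning one facility.** For $S\subseteq F$, an *$S$-algorithm started at $s$* is a randomized online algorithm that chooses configurations with nonempty sets $X_j^t\supseteq S$ in the rounds $t\ge s$. Its initial configuration is $X_j^{s-1}=S$ for all $j$. For such an algorithm $\mathcal A$ and an interval $I=[s,t]$, let $\mathcal A(I)$ be its expected set cost in $I$. This is a deterministic function of the input up to round $t$, so an online algorithm may use it when deciding in round $t$.

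Client $j$ is *$S$-exposed in $I$* if $\min_{i\in S}\tilde d_t(i,j)\ge1$ for some $t\in I$. Let $\nu_S(I)$ be the number of such clients. It is nondecreasing in $I$ and nonincreasing in $S$. Since $\tilde d_t$ is integral, the set $S$ serves every unexposed client at zero cost. For $S=\emptyset$, all clients are exposed in every nonempty interval.

The next lemma uses the method of Blum and Burch [14] for combining online algorithms. The point here is that its additive term counts only the exposed clients.

**Lemma 9.** *Let $S\ne F$. For each $i\notin S$, let $\mathcal A_i$ be an $(S\cup\{i\})$-algorithm started at $s$. There is an $S$-algorithm $\mathcal B$ started at $s$ such that, for all $I=[s,t]$ and all $i\notin S$,*

$$\mathcal B(I)\le(1+1/m)\,\mathcal A_i(I)+\mu\,\nu_S(I).$$

*In round $t$, it gives the set $S$ to every client that is not $S$-exposed in $[s,t]$.*

**Proof.** Let $\ell_t(i)$ be the expected set cost of $\mathcal A_i$ in round $t$. Put $\nu_t=\nu_S([s,t])$ and $\nu_{s-1}=0$. The algorithm $\mathcal B$ simulates all the $\mathcal A_i$ and selects an index $i_t$ in round $t$, independently of their random choices. Clients exposed in $[s,t]$ receive their sets from $\mathcal A_{i_t}$, and the others receive $S$.

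Giving $S$ to the unexposed clients does not increase $c_t$. If $i_t=i_{t-1}$, a previously exposed client moves only if it moves in $\mathcal A_{i_t}$. The expected set cost of $\mathcal B$ in round $t$ is therefore at most

$$\mathbb E[\ell_t(i_t)]+\nu_{t-1}\Pr[i_t\ne i_{t-1}]+(\nu_t-\nu_{t-1}).\tag{5}$$

While $\nu_t=0$, choose $i_t$ to minimize $\ell_t$, so that (5) is at most $\ell_t(i)$. Divide the later rounds into *stages* in which $\Delta=2^{\lceil\log_2\nu_t\rceil}$ is constant. At the start of a stage, draw fresh exponential clocks and give each index in $F\setminus S$ weight 1. In round $t$, multiply the weight of each $i'$ by $\exp(-\ell_t(i')/(m\Delta))$. Then let $i_t=\pi(u_t)$, where $u_t$ is the new weight vector.

Suppose that the total weight is multiplied by $e^{-z_t}$ in round $t$. Then $e^{z_t}=\mathbb E[\exp(\ell_t(i_t)/(m\Delta))]$, and Jensen's inequality gives $\mathbb E[\ell_t(i_t)]\le m\Delta z_t$. The weights only decrease. Hence, except in the first round of the stage, Lemma 4 gives $\Pr[i_t\ne i_{t-1}]\le1-e^{-z_t}\le z_t$.

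Let $J$ be the part of a stage that lies in $I$. The total weight starts at no more than $m$ and is always at least the weight of $i$. Therefore

$$\sum_{t\in J}z_t\le\ln m+\frac1{m\Delta}\sum_{t\in J}\ell_t(i).$$

Over $J$, the first two terms of (5) add up to at most

$$\Delta+(m+1)\Delta\sum_{t\in J}z_t\le(1+1/m)\sum_{t\in J}\ell_t(i)+\Delta\big(1+(m+1)\ln m\big).$$

The values of $\Delta$ over the stages that meet $I$ add up to at most $4\nu_S(I)$. The last term of (5) adds up to $\nu_S(I)$. This gives the stated value of $\mu$. $\square$

**The recursion.** We now restart the algorithm of Lemma 9 whenever its cost is large enough to pay for a restart.

**Lemma 10.** *For every $S\subseteq F$ and every $s$, there is an $S$-algorithm $\mathcal A_{S,s}$ started at $s$ with the following property, where $k=m-|S|$. If $I$ is an interval starting at $s$ and $S\subseteq A_t^*$ for all $t\in I$, then*

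$$\mathcal A_{S,s}(I)\le\beta_k\,w(I)+\gamma_k\,\nu_S(I).$$

**Proof.** We use induction on $k$. For $k=0$, give the set $F$ to every client in every round. If $A_t^*=F$, this costs at most $w_t$.

For $k\ge1$, the algorithm works in *epochs*, the first of which starts at $s$. In an epoch that starts at $s'$, let $\mathcal B$ be the algorithm of Lemma 9, applied to fresh copies of $\mathcal A_{S\cup\{i\},s'}$ for $i\notin S$. The last round of the epoch is the first $t\ge s'$ with

$$\mathcal B([s',t])\ge K\,\nu_S([s',t]).\tag{6}$$

Before this round, the algorithm follows $\mathcal B$. In this round, it chooses a configuration $Y$ that minimizes $c_t$, subject to $Y_j\supseteq S$ for all clients and $Y_j=S$ for the clients not $S$-exposed in $[s',t]$. The next epoch starts at $t+1$. The epoch boundaries depend only on the input, and the construction does not refer to the optimal solution.

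We charge each epoch as if it started from the configuration in which all sets equal $S$, and returned there after its last round. By the triangle inequality for movement, this can only overestimate the cost.

The interval $I$ consists of complete epochs, possibly followed by a proper prefix of an epoch. Let $E$ be one of these pieces, let $\chi(E)$ be its expected charge, and put $\nu=\nu_S(E)$. We claim that

$$\chi(E)\le\mathcal B(E)+2\nu\qquad\text{and}\qquad\chi(E)\le(K+2)\nu+w(E).\tag{7}$$

For a proper prefix, both bounds follow from $\chi(E)=\mathcal B(E)<K\nu$. Now let $E$ be a complete epoch with last round $t$. Only exposed clients move when the algorithm goes to $Y$ and returns, so

$$\chi(E)\le\mathcal B(E\setminus\{t\})+c_t(Y)+2\nu.$$

Every configuration that $\mathcal B$ may choose in round $t$ is a candidate for $Y$. This gives the first bound. Another candidate gives $S\cup\{\phi_t^*(j)\}$ to each exposed client $j$ and $S$ to the others. Since $S\subseteq A_t^*$, it shows that $c_t(Y)\le w_t$. Also, $\mathcal B(E\setminus\{t\})\le K\nu$, because either $E=\{t\}$ or (6) failed in round $t-1$. This gives the second bound.

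*Case 1: the optimum keeps no facility outside $S$ open throughout $E$.* Consider an exposed client that the optimum does not switch in $E$. Its facility is open throughout $E$ and hence lies in $S$. By the definition of exposure, the client incurs $\tilde d_t\ge1$ in some round of $E$. Every exposed client thus contributes at least $K$ to $w(E)$, through either a switch or a connection. Hence $K\nu\le w(E)$. Since $K\ge2$, (7) gives $\chi(E)\le3w(E)\le\beta_kw(E)$.

*Case 2: the optimum keeps some $i\notin S$ open throughout $E$.* The induction hypothesis applies to $S\cup\{i\}$ on $E$, and $\nu_{S\cup\{i\}}(E)\le\nu$. By Lemma 9 and the definition of $\gamma_k$,

$$\mathcal B(E)+2\nu\le(1+1/m)\beta_{k-1}w(E)+\gamma_k\nu.\tag{8}$$

If $E$ is a proper prefix, (7) and (8) give $\chi(E)\le\beta_kw(E)+\gamma_k\nu_S(I)$. If $E$ is complete, (6) gives $\gamma_k\nu\le\gamma_k\mathcal B(E)/K\le(\mathcal B(E)+2\nu)/(m+1)$. Moving this term to the left side of (8), we obtain

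$$\chi(E)\le\mathcal B(E)+2\nu\le(1+1/m)^2\beta_{k-1}w(E)=\beta_kw(E).$$

At most one piece is a proper prefix, so summing over the pieces proves the lemma. $\square$

**Proof of Theorem 7.** Run $\mathcal A_{\emptyset,1}$, and convert its configurations to assignments as in Lemma 7. The hypothesis of Lemma 10 holds trivially for $S=\emptyset$. Every client switches in round 1, so $\gamma_mn\le Kn\le w_1$. By Lemmas 10 and 8, the expected set cost is at most

$$\beta_m\,w([1,T])+\gamma_mn\le24\,w([1,T])\le24P\cdot\mathrm{OPT}.$$

By Lemma 7, the result is a $(24,48P)$-fallback. $\square$

**Proof of Theorem 3.** Apply Theorem 5 with this fallback, $\epsilon=1/\ln m$ and $\lambda=\ln(48P)=4\ln m+\ln\ln m+O(1)$. Then $\kappa e^{-\lambda}=1$, and both $\epsilon\eta$ and $\lambda e^{-\lambda}\eta$ are $O(1)$. The ratio is at most $\eta+\lambda+O(1)=5\ln m+2\ln\ln m+O(1)$. $\square$

## 8. Discussion

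In the worst case over the opening and switching costs, the randomized competitive ratio of ODFL lies between $H_m$ and $\ln m+3\ln\ln m+O(1)$. This answers the question of [3] up to a lower-order term.

Two questions remain. The first is the size of that term, and in particular whether many clients make it larger than it is for one client. The second concerns general connection costs. There, the ratio is $\Theta(\log m)$ when running time is unrestricted, but we know only that the leading constant in front of $\ln m$ lies between 1 and 5.
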